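# Near-Minimax Debiasing for Covariate Shifts in Hölder Models with Noisy or Exact Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the mean of a regression over a target population can be estimated from $T$ labelled training observations and $N$ target covariates. On $[0,1]^d$, the regression is $s$-Hölder, the unknown training density is $t$-Hölder and bounded below, and the target density is only bounded. The label noise has a known bound $\sigma\in[0,1]$, which may shrink or be zero. With little noise and abundant target data, the first-order variance of debiased machine learning no longer determines the attainable accuracy.

For $s\le1$ and $d\ge2$, we find the minimax rate, up to powers of $\log T$, for all $t$, $\sigma$ and $N$. It has infinitely many regimes. For $d\ge3$, arbitrary $s$ and abundant target data, we find the rate to the same precision when $t\ge sd/(2d+4s)$. In that setting, with exact labels, the known-density rate is attainable up to logarithms if and only if $t\ge d/2$, however smooth the regression is. The estimator uses the smoothness indices and averages a regression that is debiased across many scales.

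## 1. Introduction

Labels are often expensive and accurate, while target covariates are cheap. A simulator may have been run on an archive of past inputs, or a precise assay performed on a convenience sample. The goal is the average outcome in a new population, and the distribution that generated the training inputs is unknown.

Chernozhukov, Newey, Newey, Singh and Syrgkanis (2023) estimate such averages by correcting a plug-in estimator with a learned Riesz representer. Their estimator is asymptotically normal when $N/T$ is bounded and the bias is $o(N^{-1/2})$. Its standard error has order $N^{-1/2}+\sigma T^{-1/2}$. This expression vanishes as target data accumulate and labels become exact, but the estimation error does not. We ask what error remains, and whether a single bias correction is enough to reach it.

Write $\bar\sigma=\sigma+T^{-s/d}$. If both covariate densities are known, the best rate is $\bar\sigma T^{-1/2}$. We determine the cost of not knowing them. All rates below hold up to powers of $\log T$, under Assumptions 1 and 2.

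- For $s\le1$ and $d\ge2$, Theorem 1 gives the minimax rate for every $t$, $\sigma$ and $N$. The rate is governed by clusters of training points that lie much closer together than the typical spacing. As the training density becomes rougher, the critical cluster size can grow without bound.
- For $d\ge3$, every $s$, and a known or polynomially large target sample, Theorem 2 gives the rate $\bar\sigma T^{-1/2}+(\bar\sigma^2/T^2)^{(s+t)/(2s+2t+d)}$ when $t\ge sd/(2d+4s)$. For every $t$, it decides when the known-density rate is attainable.

With exact labels and rate-optimal learners, the usual product bound on the bias is $T^{-s/d-t/(2t+d)}$. With abundant target data, our rates are polynomially faster for every $t>0$.

The known-density rate goes back to Bakhvalov (1959). Blanchet et al. (2023) allow shrinking noise, and Zhang et al. (2025) give minimax rates under covariate shift with known densities. Interpolation achieves $T^{-s/d}$ without using the density (Krieg and Sonnleitner, 2024). Delyon and Portier (2016) show that weighting exact labels by an estimated density can beat $T^{-1/2}$. We are not aware of matching upper and lower bounds for small or zero noise when the density is smooth but unknown.

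At a fixed noise level, the closest work is the theory of higher-order influence functions (Robins et al., 2008, 2009, 2017). For $\sigma=1$, the rate in Theorem 2 is their rate $T^{-1/2}+T^{-2(s+t)/(2s+2t+d)}$. Their estimators attain it when the covariate density is smooth enough. Theorem 1 needs no lower bound on $t$, and it shows that this formula fails for rough densities in our model. Their model gives the representer and the density separate smoothness indices, and we do not settle that model.

Several tools are borrowed. Truncating a multiscale polynomial expansion follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Differencing nearby outcomes is familiar from variance estimation (Shen et al., 2020). Our priors build on the bump mixtures of Robins et al. (2009) and on moment matching (Lepski et al., 1999; Wu and Yang, 2016). We add a cancellation between two spatial scales, and a way to let the unknown part of the regression act as noise, so that the lower bounds cover exact labels.

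## 2. The method and theory

### 2.1 Parameter of interest and model

Let $\gamma_0(x)=E(Y\mid X=x)$. Let $p$ and $q$ be the densities of the training covariate $X$ and the target covariate $Z$ on $[0,1]^d$. The parameter is

$$\theta_0=E\{\gamma_0(Z)\}=\int\gamma_0q,$$

and its Riesz representer is $q/p$.

**Example 1 (Reusing simulator runs).** A deterministic simulator $\gamma_0$ was evaluated at inputs of unknown distribution. We want its average under a specified scenario $q$. Here $\sigma=0$ and $q$ is known.

**Example 2 (Accurate surrogates).** Short-term outcomes nearly determine a long-term outcome in a historical sample. A large experiment records only the short-term outcomes. Here $\sigma$ is small and $N$ is much larger than $T$.

**Assumption 1 (Sampling).** The training data $(Y_i,X_i)$, $i\le T$, and the target data $Z_i$, $i\le N$, are independent random samples. Also $\operatorname{var}(Y\mid X)\le\sigma^2$ for a known $\sigma\in[0,1]$.

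Both $\sigma$ and $N$ may depend on $T$. The value $N=\infty$ means that $q$ is known.

**Assumption 2 (Smoothness and overlap).** For known $s,t>0$ and $B\ge2$, we have $\|\gamma_0\|_{C^s}\le B$, $\|p\|_{C^t}\le B$, $p\ge1/B$ and $q\le B$.

The bound $\|f\|_{C^s}\le B$ means that the derivatives of order at most $\lceil s\rceil-1$ are bounded by $B$, and that those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. Since $q$ may be discontinuous, so may the representer.

Let $\mathcal R$ be the minimax root mean square error for $\theta_0$ over this model. We write $x\lesssim y$ if $x\le C(\log T)^Cy$ for all large $T$, and $x\asymp y$ if both directions hold. Constants depend only on $(s,t,d,B)$. The notation $O(\cdot)$ hides no logarithms.

### 2.2 Debiased estimation across scales

We construct a regression estimator with very small bias at each point $z$, and then average it over the target sample. For a large constant $C_0$, put

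$$a=\min(s,1),\qquad \ell=(C_0\log T/T)^{1/d},\qquad n=\ell^{-d},\qquad h_j=2^{-j}\ell .$$

Let $K$ be a bounded kernel supported on $[0,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lfloor s+t\rfloor$. Define $K_j(z,x)=h_j^{-d}K\{O_z(x-z)/h_j\}$, where $O_z$ reverses the coordinates in which $z$ exceeds $1/2$. This keeps the support inside the cube. Let $D_0=K_0$ and $D_j=K_j-K_{j-1}$.

Split the training sample into $2m+3$ folds of nearly equal size, for a large constant $m$. The first is a pilot fold. It gives a histogram $\hat p$, with cells of side about $T^{-1/(2d)}$ and values clipped to $[1/B,B]$.

The pilot fold also gives a local polynomial $P_z$. Place a tensor grid with $\lceil s\rceil$ nodes per axis in the supporting cube of $K_0(z,\cdot)$. Take the pilot observation nearest each node, and fit a polynomial of degree less than $s$ by least squares. If some point of the cube is farther than $c_0\ell$ from all pilot covariates, where $c_0$ is a small constant, report $\hat\theta=0$.

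To motivate the correction, fix $z$ and let $r=\gamma_0-P_z$. Define

$$F_j=\int K_jrp,\qquad p_j=\int K_jp,\qquad \delta_j=\int D_jp,$$

and, for $0\le l<j$,

$$H_{jl}=(F_j-F_{j-1})p_l-F_l\delta_j=\iint D_j(z,x)K_l(z,x')\{r(x)-r(x')\}p(x)p(x')\,dx\,dx'.$$

The ratio $F_J/p_J$ approximates $r(z)$, and

$$\frac{F_J}{p_J}=\frac{F_0}{p_0}+\sum_{j=1}^J\frac{H_{j,j-1}}{p_jp_{j-1}}.\tag{1}$$

Most neighbourhoods at fine scales contain no observations, so we cannot divide by an estimate of $p_j$. Instead, replace each $1/p_j$ by $\hat p(z)^{-1}\sum_{k=0}^m\{1-p_j/\hat p(z)\}^k$, substitute $p_j=\delta_0+\dots+\delta_j$, and multiply out. The reciprocal of the $j$th denominator in (1) becomes

$$\sum_g c_{jg}(z)\prod_i\delta_{g_i}.\tag{2}$$

Here $g$ ranges over tuples of length at most $2m$ with entries in $\{0,\dots,j\}$. The coefficients are bounded and depend only on $\hat p(z)$.

We retain only the terms needed for a bias tolerance $\Delta$. Put

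$$A(h)=h^s+\ell^{s-a}h^{a+t},\qquad e_g=\prod_{i:g_i\ge1}h_{g_i}^t .$$

Let $J$ be the first level with $A(h_J)\le\Delta$. For $1\le j\le J$, retain $(j,g)$ if $A(h_j)e_g>\Delta$. For a retained pair, let $l=l(j,g)$ be the first level in $\{0,\dots,j-1\}$ such that

$$\{A(h_j)h_l^t+h_j^tA(h_l)\}e_g\le\Delta,\tag{3}$$

and let $l=j-1$ if there is none. Thus each residual is compared with neighbours at the coarsest scale that the tolerance permits.

Let $\hat F_0$ be the average of $K_0(z,X)\{Y-P_z(X)\}$ over the second fold. Let $\hat H_{jl}$ be the average of

$$D_j(z,X)K_l(z,X')\,[\{Y-P_z(X)\}-\{Y'-P_z(X')\}]$$

over pairs from the second and third folds. Let $\hat\delta_k^{(i)}$ be the average of $D_k(z,X)$ over fold $i+3$. The debiased regression is

$$\tilde\gamma(z)=P_z(z)+\sum_gc_{0g}\hat F_0\prod_i\hat\delta^{(i)}_{g_i}+\sum_{(j,g)\text{ retained}}c_{jg}\hat H_{j,l(j,g)}\prod_i\hat\delta^{(i)}_{g_i}.\tag{4}$$

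The estimator $\hat\theta$ is $N^{-1}\sum_i\tilde\gamma(Z_i)$, clipped to $[-B,B]$. If $N=\infty$, the average is replaced by $\int\tilde\gamma q$.

**Lemma 1 (Risk of the multiscale estimator).** Suppose Assumptions 1 and 2 hold and $\Delta\ge T^{-s/d-1/2}$. Then

$$E(\hat\theta-\theta_0)^2\lesssim\Delta^2+\frac1N+\frac{\bar\sigma^2}T+\max_{(j,g)\text{ retained}}W_{jg},$$

where an empty maximum is zero and, with $l=l(j,g)$,

$$W_{jg}=\frac{(\sigma+\ell^{s-a}h_l^a)^2}{n\,(nh_l^d)\,\prod_i(nh_{g_i}^d)\,\min(1,Nh_j^d)} .$$

Each additional observation required at scale $h$ inflates the variance by $1/(nh^d)$. Differencing nearby residuals reduces the numerator, which matters when the noise is small.

### 2.3 Large sample theory for Lipschitz and rougher regressions

For an integer $M\ge0$ and $0<h\le T^{-1/d}$, define

$$\rho_h=\min(T^{-1/d},h^{1-t/s}),\qquad S_M(h)^2=\frac{(\sigma+\rho_h^s)^2}{T\,(T\rho_h^d)\,(Th^d)^M\min(1,Nh^d)} .$$

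**Theorem 1 (Minimax rate).** Suppose Assumptions 1 and 2 hold with $d\ge2$, $0<s\le1$ and $t>0$. Uniformly in $\sigma\in[0,1]$ and $1\le N\le\infty$,

$$\mathcal R\asymp R_T:=N^{-1/2}+\bar\sigma T^{-1/2}+\sup_{M\ge0}\ \sup_{0<h\le T^{-1/d}}\min\{h^{s+Mt},S_M(h)\}.\tag{5}$$

The estimator (4), with a suitable tolerance, attains this rate. The lower bound holds with Gaussian noise of variance $\sigma^2$. When $N=\infty$, it holds for the uniform target density.

The quantity $h^{s+Mt}$ is the bias created when fluctuations of the regression at scale $h$ align with the $M$th power of the density fluctuations. Detecting this alignment requires $M+1$ training points and a target point within distance $h$. It also requires another training point within distance $\rho_h$, because a coarser fluctuation of the regression can mask the signal. The standard error available from these configurations is $S_M(h)$.

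### 2.4 Large sample theory for regressions of any smoothness

Define

$$R^*_T=\bar\sigma T^{-1/2}+(\bar\sigma^2/T^2)^{(s+t)/(2s+2t+d)}.$$

**Theorem 2 (Cost of an unknown training density).** Suppose Assumptions 1 and 2 hold with $d\ge3$ and $s,t>0$. Suppose $T^c\le N\le\infty$ for a sufficiently large constant $c$. The following hold uniformly in $\sigma\in[0,1]$.

a) For every $t$, we have $R_T^*\lesssim\mathcal R\lesssim\bar\sigma T^{-1/2}+T^{-(s+t)/d}$.

b) If $t\ge sd/(2d+4s)$, then $\mathcal R\asymp R_T^*$.

The estimator (4), with suitable tolerances, attains both upper bounds.

The second term of $R_T^*$ is a weighted geometric mean of $\bar\sigma T^{-1/2}$ and $T^{-(s+t)/d}$. Hence, under the conditions of part a),

$$\mathcal R\asymp\bar\sigma T^{-1/2}\quad\text{if and only if}\quad T^{-(s+t)/d}\lesssim\bar\sigma T^{-1/2}.$$

For $\sigma=1$ this is the familiar condition $s+t\ge d/2$. For $\sigma=0$ it is $t\ge d/2$, and smoothness of the regression no longer compensates for roughness of the density. Under part b), reducing the noise below $T^{-s/d}$ brings no further polynomial improvement.

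## 3. Rates with exact labels

Take $s\le1$, $d\ge2$, $\sigma=0$ and $N=\infty$. Then $S_M(h)$ is the larger of the two power functions obtained from the two candidates for $\rho_h$. Equating each with $h^{s+Mt}$ gives $\mathcal R\asymp T^{-e}$, where $e$ is the smallest of the numbers

$$e_M=\frac{(s+Mt)(M+1+2s/d)}{2s+M(d+2t)},\qquad e_M'=\frac{(s+Mt)(M+2)}{(M+1)(d+2t)-dt/s}\qquad(M\ge0).$$

The second family is included only if $t<s$. A crossing at $h>T^{-1/d}$ does not affect the minimum, since its value is at most $T^{-e_0}$.

As $t\downarrow0$, the minimum tends to $s/d$, while each fixed member of either family has a larger limit. The minimizing $M$ therefore diverges, and there are infinitely many regimes.

**Table 1.** Rate exponents for $s=1$, $d=4$, exact labels and a known target.

| $t$ | Product bound | Minimax | Minimizer | Known training density |
|---|---|---|---|---|
| $1/16$ | $0.265$ | $19/52\approx0.365$ | $e_3'$ | $0.75$ |
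| $1/4$ | $0.306$ | $15/32\approx0.469$ | $e_1'$ | $0.75$ |
| $1$ | $0.417$ | $5/8$ | $e_1$ | $0.75$ |
| $2$ | $0.500$ | $3/4$ | $e_0$ | $0.75$ |

For rough densities, precision beyond $T^{-s/d}$ can help. In the second row, adding noise of size $T^{-1/4}$ lowers the exponent in (5) to at most $35/76\approx0.461$.

## 4. Discussion

When labels are accurate and target covariates are plentiful, the unknown training density can be the main obstacle to estimating a target mean. We have quantified this obstacle, up to logarithms, for all density smoothness levels when $s\le1$ and $d\ge2$. For $d\ge3$ and abundant target data, we have done so for all regression smoothness levels above an explicit threshold for $t$.

The exact rate is not determined here for $d=1$. For $s>1$, it is not determined in general when $d=2$, when the density is very rough, or when the target sample is small. The estimator uses $s$, $t$ and $\sigma$, and its constants are not designed for moderate samples. Adaptation and limit distributions remain to be studied.

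## Appendix A. Proof of Lemma 1

Distances are in the supremum norm unless stated otherwise.

**1. The pilot fold.** For $C_0$ large, binomial tail bounds give an event of probability at least $1-T^{-2s/d-1}$ with two properties. Every point of the cube is within $c_0\ell$ of a pilot covariate, and $\|\hat p-p\|_\infty\le T^{-c'}$ for some $c'>0$. Since $\hat\theta$ is bounded, the complement contributes $O(\bar\sigma^2/T)$. We condition on pilot covariates in this event.

For small $c_0$, least squares on the perturbed grid is uniformly stable and reproduces polynomials of degree less than $s$. Write $P_z=\bar P_z+P_z^\circ$, where $\bar P_z$ is the conditional mean. On the $\ell$-neighbourhood of $z$,

$$\sup|\bar P_z-\gamma_0|=O(\ell^s),\qquad E\sup|P_z^\circ|^2=O(\sigma^2).$$

Moreover, $P_z^\circ$ and $P_{z'}^\circ$ are independent when $|z-z'|>C\ell$.

**2. Approximation.** The estimator (4) is affine in $P_z$, which is independent of the other folds. To compute its mean, we may therefore take $r=\gamma_0-\bar P_z$.

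For $|x-z|\le h\le\ell$, Taylor's theorem gives $r(x)-r(z)=U(x)+O(h^s)$. Here $U$ is a polynomial of degree less than $s$ with $U(z)=0$. It vanishes if $s\le1$. Otherwise $|U(x)|=O(\ell^{s-1}h)$, by equivalence of norms on polynomials. In particular,

$$|r(x)-r(z)|=O(\ell^{s-a}h^a).\tag{6}$$

The kernel annihilates the product of $U$ and the Taylor polynomial of $p$ at $z$. Hence

$$F_j-r(z)p_j=O\{A(h_j)\},\qquad p_j-p(z)=O(h_j^t).$$

Subtracting a constant from $r$ does not change $H_{jl}$. Subtracting $r(z)$ gives $H_{j,j-1}=O\{A(h_j)\}$ and

$$H_{j,j-1}-H_{jl}=(F_j-F_{j-1})(p_{j-1}-p_l)-(F_{j-1}-F_l)\delta_j=O\{A(h_j)h_l^t+h_j^tA(h_l)\}.$$

Also $F_J/p_J-r(z)=O(\Delta)$ and $\prod_i\delta_{g_i}=O(e_g)$.

**3. Bias.** The quantities $|1-p_j/\hat p(z)|$ are bounded by a negative power of $T$. For large $m$, the error in (2) is thus $O(T^{-s/d-1})$.

The factors in each term of (4) use different folds, so their expectations multiply. By step 2 and the selection rules, each omitted term and each replacement of $H_{j,j-1}$ by $H_{jl}$ costs $O(\Delta)$. There are $O\{(J+1)^{2m+1}\}$ terms, and $J=O(\log T)$. Identity (1) now yields

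$$\sup_z|E\tilde\gamma(z)-\gamma_0(z)|\lesssim\Delta .$$

**4. Variance given the pilot fold.** A retained term averages over tuples with one observation from each of several folds. Its summand is a residual difference times kernels with bandwidths $b_i$, namely $h_j$, $h_l$ and the $h_{g_i}$. By (6), on the support of the kernels the residual difference has second moment $O(w^2)$ given the covariates, where $w=\sigma+\ell^{s-a}h_l^a$. This includes the contribution of $P_z^\circ$.

Consider the covariance of this term at $z$ and $z'$, given the pilot fold. Disjoint tuples contribute zero. The fraction of pairs of tuples that agree in a nonempty set $I$ of folds is $O(T^{-|I|})$. A shared observation contributes at most

$$C\,b_i^{-d}\,1(|z-z'|\le2b_i)$$

to the integral of the absolute kernels, and each unshared observation contributes $O(1)$. By the Cauchy–Schwarz inequality, the expected absolute conditional covariance is at most

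$$Cw^2\Big\{T^{-1}+\sum_{I\ne\emptyset}1\big(|z-z'|\le2\min_{i\in I}b_i\big)\prod_{i\in I}(Tb_i^d)^{-1}\Big\}.$$

Now $n\le T$, $nb_i^d\le1$, and $h_j$ is the smallest bandwidth. The integral of this bound against $q(z)q(z')$ is therefore

$$O\Big\{w^2h_j^d\prod_i(nb_i^d)^{-1}\Big\},$$

and its value at $z=z'$ is $O\{w^2\prod_i(nb_i^d)^{-1}\}$. The first expression plus $1/N$ times the second is $O(W_{jg})$. For the terms containing $\hat F_0$, the same argument gives $O\{(\sigma+\ell^s)^2(1/n+1/N)\}$.

**5. Conclusion.** The mean of $\tilde\gamma(z)$ given the whole pilot fold is affine in $P_z^\circ$, with linear part of norm $\lesssim1$. By step 1, its covariance at $z,z'$ is $\lesssim\sigma^21(|z-z'|\le C\ell)$ in absolute value. Finally,

$$E(\hat\theta-\theta_0)^2\le E\Big(\int\tilde\gamma q-\theta_0\Big)^2+\frac1NE\int\tilde\gamma^2q .$$

Summing the preceding bounds over the $\lesssim1$ terms proves the lemma. $\square$

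## Appendix B. Proof of Theorem 1

### B.1 Upper bound

In this subsection, define $\bar\sigma$, $\rho_h$, $S_M$ and $R=R_n$ with $n$ in place of $T$. Terms with $M>d/(2t)$ are smaller than $\bar\sigma n^{-1/2}$. For the others, rescaling $h$ by $(n/T)^{1/d}$ shows that $R_n\lesssim R_T$.

Take $\Delta=CR$ with $C$ large. By Lemma 1, it suffices to prove $W_{jg}=O(R^2)$. We use the implication

$$h^{s+Mt}>R\quad\Longrightarrow\quad S_M(h)\le R.\tag{7}$$

Let $V(\rho)=(\sigma+\rho^s)^2/(n\rho^d)$. Since $2s\le d$, this function is nonincreasing. For $\rho\le\ell$, it satisfies $\bar\sigma^2\le V(\rho)\le\bar\sigma^2/(n\rho^d)$.

**1. Unequal scales.** We claim that if $h\le x_1,\dots,x_M\le\ell$ and $h^s\prod_ix_i^t>R$, then

$$\frac{\bar\sigma^2}{n\prod_i(nx_i^d)\min(1,Nh^d)}\le R^2.\tag{8}$$

For $M=0$ this follows from (7). Otherwise, make one of the following substitutions.

- If $Nh^d\ge1$, replace $h$ and every $x_i$ by the geometric mean of the $x_i$.
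- If $Nh^d<1$ and $s\ge t$, replace them by the geometric mean of $h,x_1,\dots,x_M$.
- If $Nh^d<1$ and $s<t$, replace $h$ by $h\prod_i(x_i/\ell)$ and $M$ by zero.

None of these decreases $h^s\prod_ix_i^t$ or the left side of (8). So (7) proves the claim.

**2. Retained terms.** Write $h=h_j$ and $\rho=h_l$. Let $x_1,\dots,x_M$ be the bandwidths $h_{g_i}$ with $g_i\ge1$. Then $h^s\prod_ix_i^t>R$ and

$$W_{jg}=\frac{V(\rho)}{n\prod_i(nx_i^d)\min(1,Nh^d)}.$$

If $l=0$, apply (8). If $l\ge1$, condition (3) fails at level $l-1$, so

$$\max(h^s\rho^t,h^t\rho^s)\prod_ix_i^t>R.\tag{9}$$

When $t\ge s$ or $\rho=h$, the first entry attains the maximum. Then (8) applies with $\rho$ as an additional $x_i$.

**3. The case $t<s$.** Replace $\rho$ by $\min(\rho,h^{1-t/s})$ and the $x_i$ by their geometric mean $x$. This does not decrease $W_{jg}$, and it leaves

$$h\le\rho\le\rho_h,\qquad h^t\rho^sx^{Mt}>R.\tag{10}$$

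In the moves below, keep the branch of $\min(1,Nh^d)$ that is initially active. Restoring the minimum afterwards can only increase the variance expression.

Increase $h$ until $h=\rho$ or $h=x$. Hold $x$ fixed on the branch $1$, and hold $hx^M$ fixed on the branch $Nh^d$. This preserves (10) and the variance expression. If $M=0$, move to $h=\rho$ on the first branch, and simply set $x=h$ on the second. The endpoint $h=\rho$ is covered by step 2.

Suppose $h=x$. Up to a factor of four, replace $(\sigma+\rho^s)^2$ by whichever of $\sigma^2$ and $\rho^{2s}$ is currently larger. The variance expression is then proportional to $\rho^{-\beta}h^{-\beta'}$, with $\beta\ge0$ and $\beta'>0$.

Move $(\log h,\log\rho)$ along a level line of this expression, keeping $x=h$. Choose a direction in which $\rho^sh^{(M+1)t}$ does not decrease. The line meets either $\rho=h$ or $\rho=\rho_h$. Step 2 covers the first endpoint. At the second, (10) gives $h^{s+Mt}>R$, and (7) applies. Thus $W_{jg}\le4R^2$. $\square$

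### B.2 Elementary lower bounds

Comparing $\gamma_0=0$ with $\gamma_0=\sigma T^{-1/2}$ gives the lower bound $c\sigma T^{-1/2}$. Taking $\gamma_0(x)=x_1$ and comparing $q=1\pm cN^{-1/2}(x_1-1/2)$ gives $cN^{-1/2}$. In both comparisons the Kullback–Leibler divergence is bounded.

The third bound is Bakhvalov's argument. Take $p=q=1$, and give independent random signs to $2T$ disjoint nonnegative bumps of width of order $T^{-1/d}$ and height $cT^{-s/d}$. At least $T$ signs are unobserved. The posterior variance of $\theta_0$ is thus at least $cT^{-2s/d-1}$.

It remains to prove $\mathcal R\gtrsim\min\{h^{s+Mt},S_M(h)\}$. We may assume that this minimum exceeds $T^{-s/d-1/2}$ by a large power of $\log T$. Then $M\le d/(2t)$ and $\log(1/h)=O(\log T)$.

### B.3 Two priors

Call the case $h^{1-t/s}<T^{-1/d}$ *masked*. Round $\rho_h$ and $h$ down by bounded factors to dyadic numbers $\rho$ and $h$ with $4h\le\rho$. In the masked case, $h^s=O(\rho^sh^t)$. Otherwise, $T\rho^d$ is bounded below.

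Partition the cube into *blocks* of side $\rho$. Partition the central subcube of side $\rho/2$ in each block into *cells* of side $h$. For each block $\mathsf b$, let $\chi_{\mathsf b}$ be a rescaled smooth bump, supported in the block and equal to one on its cells.

Fix a smooth $\phi$, compactly supported in $(0,1)^d$, with

$$|\phi|\le1,\qquad\int\phi=0,\qquad\int\phi^k>0\quad(k\ge2).$$

A nonnegative bump minus half the sum of two disjoint translates has these properties. Let $\phi_c$ be the copy of $\phi$ rescaled to cell $c$.

Put $\varepsilon=c_1h^t$ and $\omega=(\log T)^{-3}$. For $\lambda_c\in\{0,\dots,M+1\}$ and $\kappa_c\in\{-1,1\}$, define

$$p=1+\varepsilon\sum_c\lambda_c\phi_c,\qquad q=1+\frac12\sum_c\kappa_c\phi_c,$$

$$\gamma_0=\omega\Big\{\rho^s\sum_{\mathsf b}v_{\mathsf b}\chi_{\mathsf b}+h^s\sum_c\sum_{\lambda=0}^{M+1}u_{c\lambda}\frac{\phi_c}{1+\varepsilon\lambda\phi_c}+G\Big\}.$$

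For small $c_1$, both densities satisfy Assumption 2, and $1/2\le p\le2$. The label noise is $N(0,\sigma^2)$.

The field $G$ is independent of everything else. It is the sum of $r^s\zeta_Q\chi'_Q$ over dyadic cubes $Q$ of side $r\in[hT^{-3}/4,\rho]$. The $\zeta_Q$ are independent standard normal variables. The function $\chi'_Q$ is a rescaled smooth bump, equal to one on $Q$ and supported in the concentric cube of side $2r$.

Under a reference law, all remaining variables are independent. The $\lambda_c$ and $\kappa_c$ are uniform, and the $u_{c\lambda}$ and $v_{\mathsf b}$ are standard logistic. The logistic score $\psi(u)=\tanh(u/2)$ is odd and bounded by one, and it satisfies

$$E\{f(u)\psi(u)\}=Ef'(u).\tag{11}$$

Let $g_k(\lambda)=2^{-k}(-1)^\lambda\binom k\lambda$. Summation against $g_k$ annihilates polynomials of degree less than $k$ and sends $\lambda^k$ to $(-1/2)^kk!$.

For $\xi=\pm1$, define the prior $\Pi_\xi$ as follows. The $v_{\mathsf b}$ keep their reference law. Given them, the cells are independent. For a cell $c$ in block $\mathsf b$, the density of $(\lambda_c,\kappa_c,u_c)$ relative to the reference law is

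$$1+\xi\kappa_c\{\eta\,g_M(\lambda_c)\psi(u_{c\lambda_c})+\eta'g_{M+1}(\lambda_c)\psi(v_{\mathsf b})\}.$$

In the masked case, set

$$\eta'=\frac{2\eta h^s}{(M+1)\rho^s\varepsilon}.$$

Otherwise set $\eta'=0$. We take $\eta$ small enough that $\eta,\eta'\le1/4$.

**Lemma 2 (Separation).** Under either prior, $\|\gamma_0\|_{C^s}\le B$ with probability tending to one. The mean of $\theta_0$ is $\xi\mu$, where $\mu\ge c\omega\eta h^{s+Mt}$. Its variance is $O(T^{-2s/d-1})$.

*Proof.* With probability tending to one, all coefficients are $O(\log T)$. There are $O(\log T)$ scales, and the bumps at each scale have bounded overlap. Hence $\|\gamma_0\|_{C^s}=O(\omega\log^2T)$.

We have $Eu_{c\lambda}=0$ and, by (11), $E(\kappa_cu_{c\lambda})=\xi\eta g_M(\lambda)/(M+2)$. The integral $\int\chi_{\mathsf b}q$ is nonrandom, so the $v_{\mathsf b}$ contribute mean zero, as does $G$. Therefore

$$E\theta_0=\frac{\xi\omega\eta h^s}{2^{d+1}(M+2)}\int\phi^2\sum_\lambda\frac{g_M(\lambda)}{1+\varepsilon\lambda\phi}.$$

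The integral equals $M!(\varepsilon/2)^M\{\int\phi^{M+2}+O(\varepsilon)\}$.

Apart from $G$, the blocks make independent contributions with second moments $O(\rho^{2s+2d})$. Given $q$, the variance of $\int Gq$ is $O(\sum_rr^{2s+d})$. The total variance is $O(\rho^{2s+d})$. $\square$

### B.4 Cancellation

Changing the signs of all $u$ and $v$ exchanges the two priors and preserves $(p,q)$. So the covariates have the same law under both priors. We condition on them, including $q$ when $N=\infty$.

Consider a cell with training points $x_1,\dots,x_k$. Let $L(\lambda)=\prod_i\{1+\varepsilon\lambda\phi_c(x_i)\}$ and $\bar L=\sum_\lambda L(\lambda)\ge1$. Let $\bar\kappa$ be the posterior mean of $\kappa_c$ under the reference law. It is zero if $N<\infty$ and the cell contains no target point. Define

$$w_{c\lambda}=\eta\bar\kappa\,g_M(\lambda)L(\lambda)/\bar L,\qquad w_c'=\eta'\bar\kappa\sum_\lambda g_{M+1}(\lambda)L(\lambda)/\bar L .$$

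By Bayes' rule, the blocks are conditionally independent. Within a block, the density of $(u,v)$ relative to the reference law is proportional to

$$\prod_c\Big[1+\xi\Big\{\sum_\lambda w_{c\lambda}\psi(u_{c\lambda})+w_c'\psi(v)\Big\}\Big].\tag{12}$$

Moving $u_c$ in the direction $w_c$ moves the label at $x_i$ by $\omega b_i$, where

$$b_i=h^s\sum_\lambda\frac{w_{c\lambda}\phi_c(x_i)}{1+\varepsilon\lambda\phi_c(x_i)}=\frac{\eta\bar\kappa h^s\phi_c(x_i)}{\bar L}\sum_\lambda g_M(\lambda)\prod_{j\ne i}\{1+\varepsilon\lambda\phi_c(x_j)\}.$$

**Lemma 3 (Cancellation in small clusters).**

a) If $k\le M$ or $\bar\kappa=0$, then $b=0$ and $w_c'=0$.

b) If $k=M+1$, all the $b_i$ are equal. In the masked case, $b_i+\rho^sw_c'=0$.

c) If $k\le\log T$, then $|b_i|+\rho^s|w_c'|\lesssim\eta h^{s+Mt}$.

*Proof.* The product in $b_i$ has degree at most $k-1$ in $\lambda$, and $L$ has degree at most $k$. This proves a). If $k=M+1$, put $\Phi=\bar\kappa\prod_j\phi_c(x_j)/\bar L$. Then

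$$b_i=\eta h^s(-\varepsilon/2)^MM!\,\Phi,\qquad w_c'=\eta'(-\varepsilon/2)^{M+1}(M+1)!\,\Phi,$$

which proves b). For c), bound the finite differences by derivatives in $\lambda$. A derivative of fixed order $j$ of either product is $O\{(k\varepsilon)^j\}$ when $k\varepsilon\le1$. $\square$

### B.5 Main result

Let $\mathcal E$ be the event that no block contains more than $\log T$ training points and that all training points are at least $T^{-3}$ apart. Its probability tends to one. On $\mathcal E$, we compare the conditional law of the labels under $\Pi_\xi$ with their law when $(u,v)$ has the reference distribution.

**1. Hidden blocks.** In the masked case, call a block *hidden* if it has exactly $M+1$ training points, all in one cell. Integrating out the empty cells leaves one factor in (12).

By (11), this factor changes the expectation of a smooth test function of the labels by its expected derivative in the direction $\xi\omega(b+\rho^sw_c'\mathbf 1)$. That direction is zero by Lemma 3. We may thus use the reference law in all hidden blocks without changing the law of the labels.

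Call a cell *active* if its block is not hidden, $k\ge M+1$ and $\bar\kappa\ne0$.

**2. Absorbing a tilt.** In the other blocks, condition on $v$. The $u_c$ are then independent, with relative densities

$$1+\alpha_c\sum_\lambda w_{c\lambda}\psi(u_{c\lambda}),\qquad\alpha_c=\frac{\xi}{1+\xi w_c'\psi(v)},\qquad|\alpha_c|\le2 .$$

Suppose the label vector $y$ in a cell includes an independent additive term $\zeta\sim N(0,\Sigma)$, with $b$ in the range of $\Sigma$. Under the reference law, logistic and Gaussian integration by parts give

$$E\Big\{f(y)\sum_\lambda w_{c\lambda}\psi(u_{c\lambda})\Big\}=\omega E\{b^\top\nabla f(y)\}=\omega E\{f(y)\,b^\top\Sigma^+\zeta\}.$$

The likelihood ratio of $y$ is therefore $1+\alpha_c\omega E(b^\top\Sigma^+\zeta\mid y)$. Its chi-square divergence is at most

$$4\omega^2b^\top\Sigma^+b.\tag{13}$$

Cells with $b=0$ contribute nothing.

**3. Noise supplied by the regression.** For an active cell, let $D$ be the $(M+2)$th smallest distance from its centre to a training point, capped at $\rho$.

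If $D>2h$, put $d_c=D$. The cell has exactly $M+1$ points, so $b$ is constant. Take the dyadic cube containing the cell whose side lies in $(D/4,D/2]$. Its bump in $G$ equals one at these points and zero at all other training points.

If $D\le2h$, let $d_c$ be the smallest distance between two training points within $3h$ of the centre, capped at $h$. For each point in the cell, take the dyadic cube containing it whose side lies in $(d_c/4,d_c/2]$. Its bump equals one at that point and zero at all other training points.

Condition on all coefficients of $G$ not selected in this way. The label vectors of different cells are then independent. Apply (13), using either the selected coefficients or the label noise. By Lemma 3 and convexity, replacing all $u_c$ by reference variables costs Kullback–Leibler divergence

$$\lesssim\eta^2h^{2(s+Mt)}\sum_{c\text{ active}}(\sigma+d_c^s)^{-2}.\tag{14}$$

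**4. Removing the tilt in $v$.** In a block that is not hidden, $v$ has relative density $1+f(v)$ proportional to $\prod_c\{1+\xi w_c'\psi(v)\}$. On $\mathcal E$, we have $\sum_c|w_c'|\le1$ for large $T$. Hence $\|f\|_\infty=O(\sum_c|w_c'|)$.

Condition on $u$ and $G$, which are now independent of $v$. The chi-square divergence for the labels $y$ of the block is $E[E\{f(v)\mid y\}^2]$. By Pinsker's inequality, it is at most $\|f\|_\infty^2\min\{1,2I(v;y)\}$, where $I$ is mutual information under the reference law. For $\sigma>0$, we have $I(v;y)\lesssim\rho^{2s}/\sigma^2$.

Lemma 3 and $d_c\le\rho$ show that the sum of these divergences also obeys (14).

**5. Averaging over covariates.** For $r\le\rho$,

$$\Pr(c\text{ active},\,d_c\le r)\le C(Th^d)^{M+1}\,Tr^d\,\min(1,Nh^d).\tag{15}$$

To see this, condition on $(p,q)$ and count tuples of training points.

- For $h\le r<\rho$, the event requires $M+1$ points in the cell and another within $2r$ of its centre.
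- For $r<h$, it requires $M+2$ points within $3h$ of the centre, two of which are within $r$ of each other.
- For $r=\rho$ in the masked case, the block must contain a further point, because it is not hidden. In the other case, $T\rho^d$ is bounded below.

The last factor in (15) bounds the probability that $\bar\kappa\ne0$.

Since $2s\le d$, the function $r^d/(\sigma+r^s)^2$ is nondecreasing. Sum (15) over the $O(\log T)$ dyadic ranges of $d_c$ and over the $O(h^{-d})$ cells. The expectation of (14) on $\mathcal E$ is

$$\lesssim\eta^2h^{2(s+Mt)}/S_M(h)^2 .$$

**6. Testing.** Choose $\eta=(\log T)^{-C}\min\{1,S_M(h)/h^{s+Mt}\}$ with $C$ large. By Pinsker's inequality and the triangle inequality, the total variation distance between the data laws under $\Pi_1$ and $\Pi_{-1}$ tends to zero.

By Lemma 2 and the reduction in B.2, $\theta_0/\mu\to\xi$ in probability under $\Pi_\xi$. If an estimator had maximal root mean square error below $\mu/10$, its sign would distinguish the priors with total error bounded away from one. Therefore

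$$\mathcal R\ge\mu/10\gtrsim\min\{h^{s+Mt},S_M(h)\}.$$

**7. The uniform target.** Let $N=\infty$. For $M\ge1$, repeat the construction with $\kappa_c=1$ in the prior density and with $q=1$. The mean in Lemma 2 now involves $\int\phi^{M+1}>0$, and the remaining steps are unchanged.

The terms with $M=0$ are redundant. If $\rho_h=T^{-1/d}$, then $S_0(h)=\bar\sigma T^{-1/2}$. Otherwise, $h^s\le\rho_h^{s+t}$ and $S_0(h)\le S_1(\rho_h)$. $\square$

## Appendix C. Proof of Theorem 2

### C.1 Upper bounds

For large $c$, we have $Nh_J^d\ge1$, and the term $1/N$ in Lemma 1 is negligible. As in B.1, write $\bar\sigma=\sigma+\ell^s$.

For a retained term, list the bandwidths of positive level among $h_l$ and the $h_{g_i}$ as $\ell x_1\le\dots\le\ell x_k$. Put $P=\prod_ix_i$ and $\tau=\ell^t$. Then

$$W_{jg}\le\bar\sigma^2/(nP^d).$$

If $k\ge1$, then $h_j\le\ell x_1$. Since $A(\ell x)\le\ell^s(x^s+\tau x^t)$, the selection rules imply

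$$\Delta\le C\ell^s\tau^kP^t\max_i\big(x_1^tx_i^{s-t}+\tau x_1^t\big).\tag{16}$$

The maximum is at most two.

**1. Part a).** Take $\Delta=C'\ell^{s+t}+\bar\sigma n^{-1/2}$ with $C'$ large. Then (16) is impossible. Every retained term has $k=0$, and Lemma 1 gives the bound.

**2. Part b).** Define $h_*=(\bar\sigma^2/n^2)^{1/(2s+2t+d)}$ and $x_*=h_*/\ell$. If $x_*\ge1$, then $\ell^{s+t}\le\bar\sigma n^{-1/2}$ and part a) suffices. Suppose $x_*<1$.

Since $\bar\sigma\ge\ell^s$, we have $x_*\ge\ell^{(d-2t)/(2s+2t+d)}$. Also

$$t(2s+2t+d)\ge(d-2t)\max(s-t,s/2).$$

This inequality is immediate for $t\ge s/2$, and for $t<s/2$ it is the hypothesis of part b). Consequently

$$\tau\le x_*^{\max(s-t,\,s/2)}.\tag{17}$$

We claim that $P<x_*$ makes the right side of (16) of order $O(\ell^s\tau x_*^{s+t})=O(h_*^{s+t})$.

- For $k=1$, use $\tau x_*^t\le x_*^s$.
- For $k=2$, use $x_1^tx_i^{s-t}\le P^{\min(t,s/2)}$, together with (17) and $\tau^2\le x_*^s$.
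- For $k\ge3$, use $\tau^k\le\tau x_*^s$.

Take $\Delta=C'h_*^{s+t}+\bar\sigma n^{-1/2}$. Every retained term then has $P\ge x_*$. Hence $W_{jg}\le\bar\sigma^2/(nx_*^d)=h_*^{2(s+t)}$, and Lemma 1 applies.

### C.2 Lower bound

It suffices to take $N=\infty$. The bounds in B.2 hold for all $s$. Now define $h_*$ with $T$ in place of $n$. We may assume that $h_*^{s+t}$ exceeds $\bar\sigma T^{-1/2}$ by a large power of $\log T$. In particular, $h_*\le T^{-1/d}$.

Use the priors of B.3 with $M=1$ and $\eta'=0$, so that no block is hidden and $v$ is not tilted. Take a dyadic $\rho$ of order $(T\log T)^{-1/d}$. Let $h$ be the largest dyadic number not exceeding $\min(h_*,\rho/4)$.

**1. A smooth Gaussian field.** Let $\tilde x\in[0,1]^d$ denote coordinates rescaled to a block. Replace $G$ by

$$G(x)=\rho^s\sum_{\mathsf b}\chi_{\mathsf b}(x)\sum_{\beta\in\mathbb N_0^d}4^{-|\beta|}\zeta_{\mathsf b\beta}\tilde x^\beta,$$

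with independent standard normal coefficients. In each block, the Hölder norm is at most $C\sum_\beta4^{-|\beta|}(1+|\beta|)^{s+1}|\zeta_{\mathsf b\beta}|$, which has Gaussian tails. So Lemma 2 still holds. Lemma 3 is unchanged.

Let $f$ be a polynomial in $\tilde x$ of degree $k$, and let $|f|_1$ be the sum of its absolute coefficients. The function $\chi_{\mathsf b}f$ is produced by a coefficient vector $\zeta_{\mathsf b}$ of Euclidean norm at most

$$\|f\|_*=\rho^{-s}4^k|f|_1 .$$

Thus the covariance of $G$ dominates $(\chi_{\mathsf b}f)\otimes(\chi_{\mathsf b}f)/\|f\|_*^2$. It also dominates the average of $k'$ such terms. We may therefore represent its values at the training points as

$$\sum_{i=1}^{k'}\frac{\zeta_i\chi_{\mathsf b}f_i}{\sqrt{k'}\,\|f_i\|_*}\tag{18}$$

plus an independent Gaussian remainder, where the $\zeta_i$ are independent standard normal variables.

**2. Interpolating polynomials.** In this step and the next, distances are Euclidean and in block coordinates.

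Suppose a cell contains exactly two points $x_1,x_2$. For each other training point $y$ in the block, choose an affine function equal to one on the line $x_1x_2$ and zero at $y$. Its coefficient norm can be taken to be $O(1/e_y)$, where $e_y$ is the distance from $y$ to that line. Let $f$ be the product of these functions.

Suppose instead that a cell contains at least three points. For each of its points $x_1$, choose two others $x_2,x_3$. Take an affine function equal to one at $x_1$ and zero on the line $x_2x_3$, with coefficient norm $O(1/e)$, where $e$ is the distance from $x_1$ to that line. For each remaining training point $y$ in the block, multiply by an affine function equal to one at $x_1$ and zero at $y$, with coefficient norm $O(1/|y-x_1|)$.

On $\mathcal E$, there are at most $\log T$ such polynomials in a block. Use them in (18) and condition on the remainder. Each two-point cell receives its own common Gaussian shift, and each point in a larger cell receives its own shift. In a two-point cell, $b$ is constant by Lemma 3. So (13) bounds the divergence by

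$$\lesssim\eta^2h^{2(s+t)}\sum_f\|f\|_*^2 .\tag{19}$$

**3. Averaging.** Add to $\mathcal E$ the requirement that all the point-to-line distances above are at least $T^{-3}$. It fails with probability $O(T^3T^{-3(d-1)})=o(1)$.

For $d\ge3$, the inverse squared distance to a line, restricted in this way, has integral $O(\log T)$ over the unit cube. The inverse squared distance to a point is integrable. The norm $|\cdot|_1$ is submultiplicative. Given $p$ and the selected pair or triple, the expected product of the squared factors from all other points, on $\mathcal E$, is therefore at most

$$(1+C\rho^d\log T)^T=O(1).$$

For a triple in a cell, the restricted mean of $e^{-2}$ is $O\{(\rho/h)^2\log T\}$. The expected contribution of one cell to the sum in (19) is thus

$$\lesssim\rho^{-2s}\{(Th^d)^2+(Th^d)^3(\rho/h)^2\}\lesssim\rho^{-2s}(Th^d)^2,$$

because $Th^d(\rho/h)^2\le(h/\rho)^{d-2}\le1$.

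Using the label noise in (13) gives the same bound with $\sigma^{-2}$ in place of $\rho^{-2s}$. Take the better bound and sum over cells. The expected divergence on $\mathcal E$ is

$$\lesssim\eta^2T^2h^{2s+2t+d}/\bar\sigma^2\le\eta^2 .$$

Choose $\eta=(\log T)^{-C}$ with $C$ large. The testing argument in B.5 gives $\mathcal R\gtrsim h^{s+t}\gtrsim h_*^{s+t}$. Together with B.2, this proves $\mathcal R\gtrsim R_T^*$. $\square$
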